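\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof That the Partition Scheme Has\\ Optimal One-Shot Load for Its Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The partition scheme for coded caching serves $K=(m+1)q$ users with memory ratio $1/q$, subpacketization $q^m$ and transmission load $q-1$. Cheng, Huang, Wu and Wang studied whether a one-shot delivery can do better when the placement of this scheme is kept and the library has at least $K$ files. They proved that the load is optimal for $q=2$ and approximately optimal for $q>2$, by ordering the users and computing the sizes of successive intersections of their uncached packet sets. In this paper, we replace that computation by a one-paragraph count, which shows in the same setting that the load is exactly optimal for all $m\geq1$ and $q\geq2$. The users form $m+1$ groups, and the caches within a group are disjoint. When the requests are distinct, a signal that serves two users of one group therefore serves nobody else, so no signal serves more than $m+1$ users. We also show that the ordering bound of the earlier proof is strictly below the optimum when $m\geq2$ and $q\geq3$.
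\end{abstract}

\begin{IEEEkeywords}
Coded caching, placement delivery array, partition scheme, one-shot delivery
\end{IEEEkeywords}

\section{Introduction}
\label{sec-introduction}

A cache filled while a network is quiet can relieve the network when it is busy. Maddah-Ali and Niesen (MN) \cite{MN} showed that the benefit goes beyond the stored content itself. One coded signal can serve several users at once, because each of them can cancel the parts meant for the others. Their scheme cuts every file into a very large number of packets. It is therefore natural to look for schemes with fewer packets, and to ask whether those schemes make the best use of their caches.

\subsection{Centralized coded caching system}
\label{sec-model}

We use the model of \cite{CHWW}. A server stores $N$ files and broadcasts without error to $K\leq N$ users, each of whom can store $M$ files. A scheme with subpacketization $F$ has two phases.
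\begin{itemize}
\item {\bf Placement phase:} File $n$ is cut into packets $W_{n,1},\ldots,W_{n,F}$. All packets are independent uniform bit strings of the same positive length. The placement is \emph{identically uncoded}: each user selects $Z=FM/N$ indices and stores the packets with those indices from every file. We record this in an $F\times K$ \emph{placement array} $\mathbf{A}=(a_{j,k})$, where $a_{j,k}=*$ if user $k$ selects index $j$, and the cell is empty otherwise.

\item {\bf Delivery phase:} User $k$ requests file $d_k$. Given $\mathbf{d}=(d_1,\ldots,d_K)$, the server sends $S_{\mathbf{d}}$ signals. Each signal is a function of the files and has the length of one packet, as a linear combination of packets does. The delivery is \emph{one-shot}: every packet that a user requests and has not stored is determined by that user's cache together with a single signal.
\end{itemize}
The transmission load is $R=\max_{\mathbf{d}}S_{\mathbf{d}}/F$. We write $R^*(\mathbf{A})$ for the least load of a one-shot delivery under the placement $\mathbf{A}$.

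\subsection{Prior Work}

The MN scheme has the least load among all schemes with uncoded placement when $N\geq K$ and $KM/N$ is an integer \cite{WTP,YMA}. Yan, Cheng, Tang and Chen \cite{YCTC} introduced the placement delivery array (PDA) and constructed the partition scheme, which has
\[
K=(m+1)q,\qquad M/N=1/q,\qquad F=q^m,\qquad R=q-1.
\]
Tang and Ramamoorthy \cite{TR} obtained these parameters from resolvable designs.

The closest work to ours is that of Cheng, Huang, Wu and Wang \cite{CHWW}. Their Theorem~1 gives a lower bound on $R^*(\mathbf{A})$ for each ordering of the users. A bound of this form also appears in \cite[Theorem~1]{Krishnan}. Their main result, Theorem~2, states that under its own placement the partition scheme is optimal if $q=2$ and approximately optimal if $q>2$. The proof selects an ordering, determines by induction how certain sums are distributed modulo $q$, and adds up the resulting intersection sizes, separately for even and odd $m$. It yields
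\begin{equation}
\label{eq-old}
q^m R^*(\mathbf{A})\ \geq\ (q-1)q^m-\tfrac12(q-1)^{m+1}+c,
\end{equation}
where $c=(q-1)/2$ for even $m$ and $c=(q-1)/q$ for odd $m$.

We instead divide the number of missing packets by the largest number that one signal can deliver. This way of counting is standard. A PDA is a strong edge coloring of a bipartite graph \cite{YTCC}, and in that language one divides the number of edges by the size of a largest induced matching. The count appears in \cite[Lemma~1]{YCTC}, where for regular PDAs the divisor is bounded by $KZ/F+1$. For the partition placement this equals $m+2$, one more than is needed. The value $m+1$ follows from \cite[Remark~1]{CWZW}, but only for arrays whose labels are assigned by the particular rule of that paper.

\subsection{Contribution and Organization}

We observe that the partition placement alone forces the bound $m+1$, whichever one-shot delivery is used. This gives $R^*(\mathbf{A})=q-1$ for all $m\geq1$ and $q\geq2$, which contains both cases of \cite[Theorem~2]{CHWW}. To our knowledge, the exact statement for all $q$ has not appeared before. The proof needs no ordering of the users, no intersection sizes and no induction, and it relies on no earlier result.

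Section~\ref{sec-prelim} recalls PDAs and the partition scheme, with proofs of the known facts that we use. Section~\ref{sec-main} states the theorem, Section~\ref{sec-proof} proves it, and Section~\ref{sec-conclusion} concludes. The Appendix, which the proof does not use, compares our count with the ordering bound.

\emph{Notations:} We write $[n]=\{1,\ldots,n\}$, and $\mathbb{Z}_q$ for the integers modulo $q$. The integer $q$ need not be a prime power. Bitwise addition is denoted by $\oplus$.

\section{Preliminaries}
\label{sec-prelim}

\subsection{Placement Delivery Array}

\begin{definition}[\cite{YCTC}]
\label{def-PDA}
A $(K,F,Z,S)$ PDA is an $F\times K$ array $\mathbf{P}=(p_{j,k})$ of stars and labels such that
\begin{itemize}
\item[C1.] every column contains $Z$ stars;
\item[C2.] exactly $S$ different labels occur;
\item[C3.] if two different cells $(j,k)$ and $(j',k')$ carry the same label, then $p_{j,k'}=p_{j',k}=*$.
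\end{itemize}
We call $\mathbf{P}$ a PDA \emph{on} $\mathbf{A}$ if $\mathbf{P}$ and $\mathbf{A}$ have their stars in the same cells.
\end{definition}

Condition C3 implies that cells with the same label lie in different rows and different columns, since a labeled cell is not a star.

\subsection{Relation Between One-Shot Delivery and PDAs}

The following correspondence is known; see \cite[Theorem~1]{YCTC} and \cite[Lemma~2]{CHWW}.

\begin{lemma}
\label{le-PDA}
For $N\geq K$, the number $F\cdot R^*(\mathbf{A})$ equals the least number of labels in a PDA on $\mathbf{A}$.
\end{lemma}

\begin{proof}
Given a PDA on $\mathbf{A}$, send $\bigoplus_{p_{j,k}=s}W_{d_k,j}$ for each label $s$. By C3, each user involved in this sum stores all terms except its own, so this is a one-shot delivery.

Conversely, take a one-shot delivery and a request vector with distinct entries. Label each empty cell $(j,k)$ by one signal $X$ from which user $k$ decodes $W_{d_k,j}$. For any fixed cache content, the decoder maps the values of $X$ onto all values of $W_{d_k,j}$. It is a bijection, because the two have the same length. Thus $X$ depends on $W_{d_k,j}$ and on no other packet outside the cache of user $k$. If another cell $(j',k')$ has the label $X$, then $X$ also depends on $W_{d_{k'},j'}$, which is a different packet. So user $k$ stores that packet, that is, $a_{j',k}=*$. By symmetry $a_{j,k'}=*$, and C3 holds.
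\end{proof}

\begin{construction}[Partition PDA \cite{YCTC,TR,CWZW}]
\label{constr}
Let $m\geq1$ and $q\geq2$. Index the rows and the columns by
\[
\mathcal{F}=\{\mathbf{f}\in\mathbb{Z}_q^{m+1}\mid f_1+\cdots+f_{m+1}=0\}
\qquad\text{and}\qquad
\mathcal{K}=[m+1]\times\mathbb{Z}_q .
\]
The \emph{partition placement} has a star in the cell $(\mathbf{f},(u,v))$ exactly when $f_u=v$. The \emph{partition PDA} gives every other cell the label obtained from $\mathbf{f}$ by changing its $u$-th coordinate to $v$. The $q$ columns $(u,v)$ with the same $u$ form \emph{group} $u$.
\end{construction}

In \cite{CHWW} the last coordinate of a row is the sum of the others. Negating that coordinate only renames the rows and the users of the last group.

Let us check that this is a PDA. Any $m$ coordinates of a row can be chosen freely and determine the remaining one, so $F=q^m$ and $Z=q^{m-1}$. Every label lies outside $\mathcal{F}$. For $\mathbf{e}\in\mathbb{Z}_q^{m+1}\setminus\mathcal{F}$, let $\mathbf{e}^{(u)}$ be the unique row that differs from $\mathbf{e}$ only in coordinate $u$. The label $\mathbf{e}$ occurs precisely in the cells
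\begin{equation}
\label{eq-cells}
\big(\mathbf{e}^{(u)},(u,e_u)\big),\qquad u\in[m+1].
\end{equation}
Row $\mathbf{e}^{(u)}$ has a star in column $(i,e_i)$ for every $i\neq u$, which is C3. The number of labels is $q^{m+1}-q^m=(q-1)q^m$.

\begin{example}
\label{ex}
For $m=2$ and $q=3$ the partition PDA is shown below, with vertical lines between the groups. Each row has exactly one star in each group.
\[
\begin{array}{c|ccc|ccc|ccc}
 &(1,0)&(1,1)&(1,2)&(2,0)&(2,1)&(2,2)&(3,0)&(3,1)&(3,2)\\ \hline
000& *  &100&200& *  &010&020& *  &001&002\\
012& *  &112&212&002& *  &022&010&011& *  \\
021& *  &121&221&001&011& *  &020& *  &022\\
102&002& *  &202& *  &112&122&100&101& *  \\
111&011& *  &211&101& *  &121&110& *  &112\\
120&020& *  &220&100&110& *  & *  &121&122\\
201&001&101& *  & *  &211&221&200& *  &202\\
210&010&110& *  &200& *  &220& *  &211&212\\
222&022&122& *  &202&212& *  &220&221& *
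\end{array}
\]
\end{example}

\section{The Exact Value of $R^*(\mathbf{A})$}
\label{sec-main}

\begin{theorem}
\label{th-main}
Let $m\geq1$ and $q\geq2$, and let $\mathbf{A}$ be the partition placement. Every PDA on $\mathbf{A}$ has at least $(q-1)q^m$ labels. Consequently, for $N\geq K=(m+1)q$, the least one-shot load under this placement is
\[
R^*(\mathbf{A})=q-1,
\]
and the partition scheme attains it.
\end{theorem}

\begin{remark}
Theorem~\ref{th-main} has the same model and hypotheses as \cite[Theorem~2]{CHWW}. For $q=2$ the conclusions agree. For $q>2$ it replaces approximate optimality by exact optimality, and so it implies \eqref{eq-old}. In Example~\ref{ex}, the bound \eqref{eq-old} requires $15$ signals, whereas Theorem~\ref{th-main} shows that all $18$ are necessary.
\end{remark}

\begin{remark}
As in \cite[Theorem~2]{CHWW}, the placement is fixed and the delivery is one-shot. We do not claim exact optimality without these restrictions. When they are dropped, the known converse \cite{WTP,YMA} still applies. It says that for $N\geq K$ and integer $t=KM/N$, every scheme with uncoded placement has load at least $(K-t)/(t+1)$. Here $t=m+1$, so no such scheme has load below $\frac{m+1}{m+2}(q-1)$.
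\end{remark}

\section{The Proof of Theorem \ref{th-main}}
\label{sec-proof}

\begin{proof}
Take any PDA on $\mathbf{A}$, with $S$ labels. Each row has exactly one star in each of the $m+1$ groups, so there are $(m+1)(q-1)q^m$ labeled cells. We claim that no label occurs more than $m+1$ times. Since $m+1\geq2$, we need only consider a label that occurs at least three times. Take any two of its cells. By C3, the row of a third cell has a star in each of their two columns. A row has only one star in each group, so these two columns lie in different groups. The label therefore occurs at most once in each group, which proves the claim. Hence
\[
S\ \geq\ \frac{(m+1)(q-1)q^m}{m+1}\ =\ (q-1)q^m .
\]
Construction~\ref{constr} attains this number, and Lemma~\ref{le-PDA} gives $R^*(\mathbf{A})=q-1$.
\end{proof}

\begin{remark}
\label{rem-general}
The lower bound does not use the parity check that defines $\mathcal{F}$. Suppose that the users of any identically uncoded placement form $n\geq2$ groups, with pairwise disjoint caches inside each group. The same argument shows that every PDA on this placement has at least $K(F-Z)/n$ labels. In particular, if $K=nq$ and $Z/F=1/q$, then the one-shot load is at least $q-1$ for every subpacketization $F$.
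\end{remark}

\section{Conclusion}
\label{sec-conclusion}

For $N\geq K$, the partition scheme has exactly the least one-shot load under its placement, for all $m\geq1$ and $q\geq2$. The reason is that, for distinct requests, a signal serving three or more users can serve only one user from each group. The argument does not determine the best load over all placements with the same $K$, $F$ and $Z$, nor the best load when a user may combine several signals to decode one packet.

\appendix[Comparison with the Ordering Bound]

For a placement array $\mathbf{A}$, let $\mathcal{A}_k$ be the set of rows without a star in column $k$, and put
\[
S^*(\mathbf{A})=\max_{(i_1,\ldots,i_K)}\ \sum_{h=1}^{K}\big|\mathcal{A}_{i_1}\cap\cdots\cap\mathcal{A}_{i_h}\big|,
\]
where the maximum is over all orderings of the columns. Arrange the columns from left to right in a given order, and call a cell \emph{leading} if it lies to the left of every star in its row. The sum above is the number of leading cells.

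By Lemma~\ref{le-PDA}, the next statement is \cite[Theorem~1]{CHWW}. The proof is the argument given there, restated in these terms.

\begin{proposition}
\label{pro-order}
In any PDA on $\mathbf{A}$ and for any ordering, the leading cells have distinct labels. Hence the PDA has at least $S^*(\mathbf{A})$ labels.
\end{proposition}

\begin{proof}
Let $(j,k)$ and $(j',k')$ be different leading cells, with column $k$ equal to or left of column $k'$. Then $(j',k)$ is not a star, so by C3 the two labels differ.
\end{proof}

No choice of ordering makes this bound strong enough for Theorem~\ref{th-main} in general.

\begin{proposition}
\label{pro-gap}
If $\mathbf{A}$ is the partition placement with $m\geq2$ and $q\geq3$, then $S^*(\mathbf{A})<(q-1)q^m$.
\end{proposition}

\begin{proof}
Suppose not. By Proposition~\ref{pro-order}, there is an ordering in which every label of the partition PDA occupies a leading cell. Read the columns from right to left. At each moment, let $\mathcal{B}_i$ be the set of $v$ for which column $(i,v)$ has been read. We claim that, just after a column $(u,v)$ is read,
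\begin{equation}
\label{eq-sumset}
-\sum_{i\neq u}\mathcal{B}_i\ \subseteq\ \mathcal{B}_u ,
\end{equation}
where the sum is a sumset in $\mathbb{Z}_q$.

To see this, choose $e_i\in\mathcal{B}_i$ for $i\neq u$, and put $e_u=v$ and $w=-\sum_{i\neq u}e_i$. If $\mathbf{e}\in\mathcal{F}$, then $w=v\in\mathcal{B}_u$. Otherwise $\mathbf{e}$ is a label, and it occupies the cells \eqref{eq-cells}. Its cell in a group $i\neq u$ is not leading, because that cell lies to the right of column $(u,v)$ and its row has a star in this column. So the cell $(\mathbf{e}^{(u)},(u,v))$ is leading. Its row has a star in column $(u,w)$, which must therefore have been read. This proves \eqref{eq-sumset}.

For $r=1,2,3$, consider the first moment at which every $\mathcal{B}_i$ has at least $r$ elements, and let $u$ be the group of the column just read. Then $|\mathcal{B}_u|=r$, and \eqref{eq-sumset} forces $|\mathcal{B}_i|=r$ for all $i$. For $r=1$ we obtain $\mathcal{B}_i=\{b_i\}$ with $\sum_i b_i=0$. From that moment on, the sets $\mathcal{C}_i=\mathcal{B}_i-b_i$ contain $0$ and also satisfy \eqref{eq-sumset}.

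Now let $r\in\{2,3\}$. Since $m\geq2$, there are at least two groups other than $u$. Any two of them, $i$ and $i'$, satisfy
\[
\mathcal{C}_i\cup\mathcal{C}_{i'}\ \subseteq\ \mathcal{C}_i+\mathcal{C}_{i'}\ \subseteq\ -\mathcal{C}_u .
\]
Comparing sizes gives $\mathcal{C}_i=\mathcal{C}_{i'}=-\mathcal{C}_u$, and this set is closed under addition. Thus at this moment all the sets $\mathcal{C}_i$ equal one subgroup $\mathcal{H}_r$ of order $r$. The sets only grow, so $\mathcal{H}_2\subseteq\mathcal{H}_3$. This is impossible, because $2$ does not divide $3$.
\end{proof}

\end{document}
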